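# AN ACCELERATED DERIVATIVE-FREE METHOD AND COMPLEXITY BOUNDS FOR SYMMETRIC INDEFINITE NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider nonlinear equations whose Jacobian is symmetric and has, at every point of $\mathbb R^n$, its eigenvalues in a known set $[-M_-,-m_-]\cup[m_+,M_+]$. Put $K=\sqrt{M_+M_-/(m_+m_-)}$, and suppose that the overlap $\nu=\min M_\pm/\max m_\pm$ is at least $2$. Linear equations of this kind can be solved to relative residual $\epsilon$ in $O(K\ln(1/\epsilon))$ steps. For small $\epsilon$, we give a derivative-free method that solves the nonlinear equations with $O(K\nu\ln^2\nu\,\ln(1/\epsilon))$ evaluations. We also prove that every method, randomized or not, needs $\Omega(K\sqrt\nu\,\ln(1/\epsilon))$ evaluations in sufficiently high dimension. Hence the complexity of the linear case is attainable if and only if the overlap is bounded, and the method is then optimal up to a constant factor. No monotonicity, convex-concave structure or Lipschitz continuity of the Jacobian is assumed.

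## 1. Introduction

This paper studies the cost of solving

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $J(x)=F'(x)$ is symmetric. Thus $F=\nabla f$ for some function $f$. In KKT systems and saddle point computations the Jacobian is indefinite. We suppose that its eigenvalues always lie in

$$\Sigma=[-M_-,-m_-]\cup[m_+,M_+],\qquad 0<m_\pm\le M_\pm .$$

Let $m_1\le m_2$ be the numbers $m_\pm$, and $M_1\le M_2$ the numbers $M_\pm$, in increasing order. We set

$$a=\frac{m_2}{m_1},\quad \nu=\frac{M_1}{m_2},\quad b=\frac{M_2}{M_1},\quad \kappa=\frac{M_2}{m_1}=a\nu b,\quad K=\sqrt{\frac{M_+M_-}{m_+m_-}}=\nu\sqrt{ab}.$$

The *overlap* $\nu$ measures the range of magnitudes in which eigenvalues of both signs may occur. We assume $\nu\ge2$, which can be arranged by enlarging $\Sigma$.

Li and Fukushima [10] established global convergence of a BFGS method for (1) whose matrices approximate $J^2$. To avoid this squaring of the condition number, Zhou [19] designed a globally convergent BFGS method whose matrices approximate $J$. Neither paper bounds the number of evaluations. For linear equations the benefit of working with $J$ is well understood: MINRES reduces the residual by a factor $\epsilon$ in $O(K\ln(1/\epsilon))$ steps (see Remark 2.4). It is natural to ask when the same count is possible for nonlinear equations.

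Su, Zhang and Zhao [16] recently obtained the dimension-free bound

$$O\Big(\frac{M_2^2}{m_+m_-}\ln\frac1\epsilon\Big)=O\Big(bK^2\ln\frac1\epsilon\Big)\tag{2}$$

by descent on a pair of Moreau envelopes, and in [17] they analyzed an explicit alternating method. They also showed that $f$ need not be convex-concave with respect to any fixed splitting of the variables [16, Example 2.9]. The factor $bK^2$ in (2) is at least the square of the factor for linear equations.

Our aim is to determine when this loss can be avoided. Let $\mathcal N(\epsilon)$ be the least $q$ such that, in every dimension, some possibly randomized method uses $q$ evaluations of $F$ and returns $\hat x$ with $\|F(\hat x)\|\le\epsilon\|F(x_0)\|$, with probability at least $1/2$ for every admissible $F$. Theorems 2.3 and 3.4 give the following result.

**Main Theorem.** *There are absolute constants $c,C>0$ such that, if $\nu\ge2$ and $0<\epsilon\le c\kappa^{-2}$, then*

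$$c\,K\sqrt\nu\ \le\ \frac{\mathcal N(\epsilon)}{\ln(1/\epsilon)}\ \le\ C\,K\nu\ln^2\nu .\tag{3}$$

*The upper bound is achieved by a deterministic method. The lower bound remains true if values of $f$ and Jacobian-vector products are also available.*

So, on any family of sets $\Sigma$ with $\nu\ge2$, the count $O(K\ln(1/\epsilon))$ is attainable exactly when $\nu$ is bounded, however large $a$ and $b$ are. For example, if $\Sigma=[-2,-1]\cup[1/T,T]$ with $T\ge2$, the factor in (2) is $T^3$, whereas the optimal factor is of order $T$. If $\Sigma=[-1,-1/2]\cup[1/T,1]$, the optimal factor is of order $\sqrt T$, as in strongly convex minimization.

We use two known results.

**Lemma 1.1.** *(a) (Hadamard; see [16, Lemma 2.1].) If a $C^1$ gradient map $G:\mathbb R^n\to\mathbb R^n$ satisfies $\|G'(x)^{-1}\|\le1/m$ for all $x$, then $G$ is a diffeomorphism and $\|G(x)-G(y)\|\ge m\|x-y\|$.*

*(b) Let $\phi$ be convex, with $L$-Lipschitz gradient and a minimizer $\hat x$. Starting from $x$, perform $N$ steps of the fast gradient method [13] and then $N$ steps of the method OGM-G [9]. The result $x'$ satisfies $\|\nabla\phi(x')\|\le3L\|x-\hat x\|/N^2$.*

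Part (b) combines the bounds $\phi(x_N)-\min\phi\le2L\|x-\hat x\|^2/N^2$ and $\|\nabla\phi(x')\|^2\le4L(\phi(x_N)-\min\phi)/N^2$, as observed in [14].

Section 2 describes the algorithm and proves the upper bound. Section 3 proves the lower bound. Norms are Euclidean, and $c,C$ denote positive absolute constants that may change from line to line.

## 2. Algorithm and global convergence

The method rests on the following observation. Suppose that $m_+\le m_-$. In the variable $u=x+2F(x)/m_-$, the residual $F(x)$ is the gradient of a strongly convex function with condition number $O(a)$. We apply an accelerated method to this function. Reaching a prescribed $u$ requires solving a shifted equation, but a fixed relative accuracy suffices, because each evaluation of $F$ gives an exact gradient at a nearby point.

The outer iteration is in the spirit of accelerated inexact proximal methods [8, 11, 12]. The merit function of the inner iteration is a variant of that in [16], with both envelopes taken on the same side. Envelopes that improve curvature were used for minimax problems in [7].

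**Assumption 2.1.** $F$ is continuously differentiable on $\mathbb R^n$, every $J(x)$ is symmetric with eigenvalues in $\Sigma$, and $\nu\ge2$.

By Lemma 1.1(a), (1) has a unique solution $x^*$. Replacing $F$ by $-F$ if necessary, we assume from now on that $m_+=m_1$ and $m_-=m_2$.

We first describe the inner iteration. It applies to a gradient map $G$ whose Jacobian has eigenvalues in $[-L_1,-m]\cup[m,L_2]$, where $m\le L_1\le L_2$. Put $r=L_1/m$ and $s=1/(4L_1)$. For $\sigma\in\{s,2s\}$, the map $G(x)+(x-v)/\sigma$ is the gradient of a function $\phi$ with Hessian eigenvalues in $[L_1,5L_2]$. Let $\tilde x_\sigma(v)$ be obtained from $v$ by applying the method of Lemma 1.1(b) to $\phi$ successively $j=\lceil\log_2(96r)\rceil$ times, with $N=\lceil\sqrt{30L_2/L_1}\,\rceil$.

**Procedure S**$(G,y)$. Set $v_0=y$ and $I=\lceil1536r^2\ln(620r)\rceil$. Compute

$$v_{i+1}=v_i-\frac s2\Big(G(\tilde x_s(v_i))-G(\tilde x_{2s}(v_i))\Big),\qquad 0\le i<I,$$

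and return $\tilde x_s(v_I)$.

**Algorithm 2.1**

**Step 1.** Choose $x_0$ and $\epsilon\in(0,1)$. Set $\mu=m_1/3$, $\theta=1/\sqrt{6a}$, $w_0=z_0=x_0$ and $k=0$.

**Step 2.** Stop if $\|F(x_k)\|\le\epsilon\|F(x_0)\|$.

**Step 3.** Set $y_k=(w_k+\theta z_k)/(1+\theta)$ and $G_k(x)=F(x)+\frac{m_2}2(x-y_k)$.

**Step 4.** With $m=m_2/2$, $L_1=2M_1$ and $L_2=2M_2$, compute $x_{k+1}=\mathrm S(G_k,y_k)$ if $M_-\le M_+$, and $x_{k+1}=\mathrm S(-G_k,y_k)$ otherwise.

**Step 5.** Set $p_k=F(x_{k+1})$, $u_k=x_{k+1}+2p_k/m_2$ and

$$w_{k+1}=u_k-p_k/m_2,\qquad z_{k+1}=(1-\theta)z_k+\theta(u_k-p_k/\mu).$$

**Step 6.** Increase $k$ by one and return to Step 2.

The eigenvalues of $G_k'$ lie in $[-M_-,-m_2/2]\cup[m_2/2,2M_+]$, so Procedure S is applicable in Step 4. The next lemma supplies the changes of variables for both iterations.

**Lemma 2.1.** *Let $G=\nabla f$ be $C^1$, with Jacobian eigenvalues in a compact set on which $1+\sigma\lambda\ne0$. Then $x+\sigma G(x)=v$ has a unique solution $x_\sigma(v)$ for each $v$. Put*

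$$p_\sigma=G(x_\sigma),\qquad f_\sigma=f(x_\sigma)+\frac\sigma2\|p_\sigma\|^2 .$$

*Then, with $G'$ evaluated at $x_\sigma$,*

$$\nabla f_\sigma=p_\sigma,\quad \nabla^2f_\sigma=G'(I+\sigma G')^{-1},\quad \partial_\sigma f_\sigma=-\tfrac12\|p_\sigma\|^2,\quad \partial_\sigma p_\sigma=-\nabla^2f_\sigma\,p_\sigma .$$

*Moreover, $p_\sigma$ vanishes at every zero of $G$.*

**Proof.** Lemma 1.1(a) and the implicit function theorem give existence, uniqueness and $C^1$ dependence on $(v,\sigma)$. Differentiation gives $dp=G'dx$ and $dv=dx+\sigma\,dp+p\,d\sigma$. Hence

$$dp=G'(I+\sigma G')^{-1}(dv-p\,d\sigma),\qquad df_\sigma=p^Tdv-\tfrac12\|p\|^2d\sigma .$$

Finally, $G(v)=0$ implies $x_\sigma(v)=v$. $\square$

**Lemma 2.2.** *Let $\hat x$ be the zero of $G$. Procedure S uses at most $C\sqrt{L_2/L_1}\,r^2\ln^2(2r)$ evaluations, and its output $x$ satisfies*

$$\|G(x)\|\le\frac m{10}\|y-\hat x\|.$$

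**Proof.** The count follows from the definitions. Apply Lemma 2.1 to $G$. For $s\le\sigma\le2s$ we have $\|\nabla^2f_\sigma\|\le1/s$. By Gronwall's inequality,

$$e^{-1}\|p_s\|\le\|p_\sigma\|\le e\|p_s\|.$$

Therefore the function $\Phi=f_s-f_{2s}=\frac12\int_s^{2s}\|p_\sigma\|^2d\sigma$ satisfies

$$\frac s{15}\|p_s\|^2\le\Phi\le4s\|p_s\|^2 .\tag{4}$$

Its gradient $p_s-p_{2s}$ is $(2/s)$-Lipschitz. By Lemma 1.1(a),

$$\|\nabla\Phi\|\ge m\|x_s-x_{2s}\|=ms\|2p_{2s}-p_s\|\ge ms\big(\|p_s\|-2\|\nabla\Phi\|\big).$$

Since $ms=1/(4r)\le1/4$, this gives

$$\|\nabla\Phi\|\ge\|p_s\|/(6r).\tag{5}$$

Next we bound the errors. Each application of Lemma 1.1(b) produces a gradient of norm at most $L_1/2$ times the previous distance to $x_\sigma$, and so halves that distance. The initial distance is $\sigma\|p_\sigma\|$. From the identity

$$G(\tilde x_\sigma)-p_\sigma=\nabla\phi(\tilde x_\sigma)-(\tilde x_\sigma-x_\sigma)/\sigma$$

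we obtain

$$\|G(\tilde x_\sigma)-p_\sigma\|\le2^{1-j}\|p_\sigma\|.\tag{6}$$

By (5) and (6), the vector $d=G(\tilde x_s)-G(\tilde x_{2s})$ satisfies $\|d-\nabla\Phi\|\le2^{3-j}\|p_s\|\le\frac12\|\nabla\Phi\|$. Thus

$$\Phi(v_{i+1})\le\Phi(v_i)-\frac s4\big(\|\nabla\Phi\|^2-\|d-\nabla\Phi\|^2\big)\le\Big(1-\frac1{768r^2}\Big)\Phi(v_i),$$

where the last step uses (4) and (5). Since $p_s(\hat x)=0$, we have $\|p_s(y)\|\le4rm\|y-\hat x\|$. Now (4) and (6) yield

$$\|G(x)\|\le2\|p_s(v_I)\|\le62\,rm\,e^{-I/(1536r^2)}\|y-\hat x\|\le\frac m{10}\|y-\hat x\|.\qquad\square$$

We can now prove the upper bound.

**Theorem 2.3.** *Under Assumption 2.1, the iterates of Algorithm 2.1 satisfy*

$$\|F(x_{k+1})\|\le4a^{3/2}(1-\theta)^{k/2}\|F(x_0)\|.$$

*The algorithm stops after at most $CK\nu\ln^2\nu\,\ln(2a/\epsilon)$ evaluations of $F$.*

**Proof.** Apply Lemma 2.1 to $F$ with $\sigma=2/m_2$, and write $g=f_\sigma$. The eigenvalues of $\nabla^2g$ have the form $(1/\lambda+2/m_2)^{-1}$ with $\lambda\in\Sigma$. Since $-1/m_2\le1/\lambda\le1/m_1$, they lie in $[\mu,m_2]$. So $g$ is $\mu$-strongly convex, its gradient is $m_2$-Lipschitz, and its minimizer is $x^*$. Moreover, $p_k=\nabla g(u_k)$ exactly.

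Fix $k$ and omit this index. Let $\hat x$ be the zero of $G$, and put $D=\|y-\hat x\|$. Lemmas 2.2 and 1.1(a) give $\|x_{k+1}-\hat x\|\le D/10$ and

$$\|u-y\|=2\|G(x_{k+1})\|/m_2\le D/10.$$

Hence $2\|p\|/m_2=\|u-x_{k+1}\|\ge4D/5$, and therefore

$$\|u-y\|\le\|p\|/(4m_2).\tag{7}$$

Define $E_k=g(w_k)-g(x^*)+\frac\mu2\|z_k-x^*\|^2$ and $\bar z=(1-\theta)z+\theta u$. Smoothness and convexity give

$$g(w_{k+1})\le g(u)-\frac{\|p\|^2}{2m_2},$$

$$g(u)\le(1-\theta)\big[g(w)+p^T(u-w)\big]+\theta\Big[g(x^*)+p^T(u-x^*)-\frac\mu2\|u-x^*\|^2\Big],$$

$$\frac\mu2\|z_{k+1}-x^*\|^2\le\frac\mu2\Big[(1-\theta)\|z-x^*\|^2+\theta\|u-x^*\|^2\Big]-\theta p^T(\bar z-x^*)+\frac{\theta^2\|p\|^2}{2\mu}.$$

We add these inequalities and use $\theta^2/(2\mu)=1/(4m_2)$ together with

$$(1-\theta)(u-w)+\theta(u-\bar z)=(1-\theta^2)(u-y).$$

By (7), the result is

$$E_{k+1}\le(1-\theta)E_k+(1-\theta^2)p^T(u-y)-\frac{\|p\|^2}{4m_2}\le(1-\theta)E_k .$$

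Also $E_0\le m_2\|x_0-x^*\|^2\le m_2\|F(x_0)\|^2/m_1^2$ and $\|y_k-x^*\|^2\le2E_k/\mu$. From $\|p_k\|\le m_2\|u_k-x^*\|$ and (7) we get $\|p_k\|\le\frac43m_2\|y_k-x^*\|$. These estimates prove the first assertion.

Thus $C\sqrt a\ln(2a/\epsilon)$ iterations suffice. In Step 4 we have $r=4\nu$ and $L_2/L_1=b$, so each iteration costs at most $C\sqrt b\,\nu^2\ln^2\nu$ evaluations. $\square$

**Remark 2.4.** We recall why $K$ is the benchmark for linear equations. By symmetry, let $M_-=M_1$. Chebyshev approximation gives a polynomial $\pi$ of degree $O(\sqrt b)$ with

$$\tfrac12\le\big(1+\lambda/(2M_1)\big)\pi(\lambda)\le\tfrac32\qquad\text{on }[-M_1,M_2].$$

Then $\lambda\pi(\lambda)$ maps $\Sigma$ into $[-3M_1,-m_-/2]\cup[m_+/3,3M_1]$. Enlarge these intervals to equal length and compose with the classical residual polynomial for that case [6, Section 3.1]. This gives a polynomial of degree $O(K\ln(2/\epsilon))$ that equals $1$ at $0$ and has modulus at most $\epsilon$ on $\Sigma$.

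## 3. Lower bound

We construct a chain of variables along which a method advances by at most two positions per query. Long quadratic segments alternate with nonlinear cells, a pattern taken from Carmon, Duchi, Hinder and Sidford [1]. The main difficulty is to keep both sides of the spectral gap open at every point.

### 3.1. The cell

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Let $\ell\ge2$ be an integer, and put

$$\rho_-=1-\ell^{-2},\qquad\rho_+=1-(2a\ell^2)^{-1}.$$

The functions below depend on a parameter $\tau>0$, which we suppress, and on constants $\Theta>16$ and $\Lambda>2$. Let $\psi$ be the smooth function with $\psi(\xi)=0$ for $\xi\le0$ and $\psi''(\xi)=\frac12\big(1-\chi(\xi/(2\Theta\tau))\big)$ for $\xi\ge0$. With $\omega=\sqrt{d^2+\tau^2}$, define

$$\Psi(d)=\int_0^d|\xi|\big(1-\chi(\xi/\tau)\big)\,d\xi,\qquad \Gamma(t,z')=\rho_+\psi(t+z')-\rho_-\psi(t-z'),$$

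$$V(t,z',d)=-\big(td+\Theta\Psi(d)\big)\,\chi\Big(\frac{8(t+\Theta\Psi'(d))}{\Theta\omega}\Big)\chi\Big(\frac{8z'}{\Theta\omega}\Big),\qquad \varphi(e,d)=-\Theta e\Psi'(d)\,\chi\Big(\frac e{\Lambda\omega}\Big).$$

Each of $\psi,\Psi,V,\varphi$ is positively homogeneous of degree two in its arguments and $\tau$. Each extends smoothly to $\tau\ge0$ away from the origin. Their Hessians are therefore bounded.

The function $V$ is $\Theta\omega^2$ times a function of $(t+\Theta\Psi')/(\Theta\omega)$ and $z'/(\Theta\omega)$ whose second derivatives are bounded independently of $\Theta$, $d$ and $\tau$. Hence $\|\nabla^2_{(t,z')}V\|=O(1/\Theta)$. Likewise $|\varphi_{ee}|=O(\Theta/\Lambda)$. We fix $\Theta$, and then $\Lambda$, so that these two quantities are at most $1/2$ and $1/4$.

Call a point *blocking* if it lies in the support of $V$. Since $\omega\le\Psi'(d)+3\tau$, such a point satisfies

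$$t+|z'|\le-\Theta\Psi'(d)+\Theta\omega/2\le\tfrac32\Theta\tau,$$

so $\Gamma$ vanishes near it. Put $S=\nabla^2_{(t,z')}(\Gamma-V)$. The eigenvalues of $\nabla^2\Gamma$ are $2\rho_+\psi''(t+z')$ and $-2\rho_-\psi''(t-z')$. Consequently

$$-\rho_-I\preceq S\preceq\rho_+I\ \text{ everywhere},\qquad\|S\|\le\tfrac12\ \text{ at blocking points}.\tag{8}$$

With $d=z-w$, let $Q(z,w,y,z')$ be the stationary value, with respect to $(t,e)$, of

$$\mathcal L=zt+e(y-t)+\varphi(e,d)-\Gamma(t,z')+V(t,z',d).$$

The stationarity conditions are

$$e=z-\Gamma_t+V_t,\qquad t=y+\varphi_e .\tag{9}$$

Substitution gives a contraction in $t$ with constant $1/4$, so the solution is unique. The Hessian of $\mathcal L$ in $(t,e)$ has determinant of modulus at least $3/4$. Thus $Q$ is smooth and homogeneous of degree two in its arguments and $\tau$. Its Hessian is a Schur complement of that of $\mathcal L$, and is bounded by $C$.

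In the box $|w|,|y|,|z'|\le2\tau$, the solution of (9) is $e=w$, $t=y-\Theta\Psi'(d)$. Indeed, near this point $\Gamma=0$ and the displayed cutoffs in $V$ and $\varphi$ equal one. In the box we therefore have

$$Q=wy-\Theta\Psi(d)-\Theta w\Psi'(d)=wy-\Theta\Psi(z)+\Theta R,\qquad R=\int_0^w\xi\,\Psi''(z-\xi)\,d\xi .$$

For $0<\eta<1$, put

$$\hat Q=Q-\Theta R\,\chi\big(w/(\eta\tau)\big)\chi(y/\tau)\chi(z'/\tau).$$

Then

$$\hat Q=wy-\Theta\Psi(z)\qquad\text{if }|w|,|y|,|z'|\le\eta\tau.\tag{10}$$

The correction is $O(\eta^2\tau^2)$. Each derivative with respect to $w$ multiplies this bound by $O(1/(\eta\tau))$, and each other derivative, including that in $\tau$, multiplies it by $O(1/\tau)$. So the $ww$ entry of its Hessian is $O(1)$, and all other entries are $O(\eta)$.

### 3.2. The chain

For $k=1,\dots,N$, take the variables

$$z_k,\ s_{k1},\ r_{k1},\ s_{k2},\dots,r_{k,\ell-1},\ s_{k\ell},\ w_k,\ y_k$$

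in this order, and append two final variables $z_{N+1},t_{N+1}$. With $r_{k0}=z_k/\sqrt\ell$ and $r_{k\ell}=w_k/\sqrt\ell$, define

$$P_0=\sum_{k=1}^N\Big[\hat Q(z_k,w_k,y_k,z_{k+1})+\sum_{j=1}^\ell s_{kj}(r_{k,j-1}-r_{kj})\Big]+z_{N+1}t_{N+1}.$$

**Lemma 3.1.** *If $\eta$ is sufficiently small in terms of $a$ and $\ell$, then for all $N$, $x$ and $\tau>0$ the eigenvalues of $\nabla_x^2P_0$ lie in $[-C,-c/\ell^2]\cup[c/(a\ell^2),C]$.*

**Proof.** The outer bounds hold because each variable occurs in a bounded number of terms. Up to an error of norm $O(\eta)$, the Hessian equals a matrix $H$ formed as follows: replace $\hat Q$ by $Q$, and add diagonal entries $\alpha_k=O(1)$ at the positions $w_k$. Here $\alpha_k=0$ unless cell $k$ is in the box. It suffices to show that $Hx=\pi$ and $\|\pi\|\le1$ imply

$$\|x\|\le Ca\ell^2,\qquad \pi^Tx\ge-C\ell^2.\tag{11}$$

Indeed, $H$ is then invertible, with $-C\ell^2I\preceq H^{-1}\preceq Ca\ell^2I$.

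In the rest of this proof, the names of the variables denote components of $x$. We undo the Schur complements by restoring the unknowns $t_k,e_k$, whose equations have zero right-hand sides. Let $\pi_k$ be the part of $\pi$ in cell $k$. Put $d_k=z_k-w_k$ and $u_k=(t_k,z_{k+1})$, and let $Y^2$ be the sum of $\|u_k\|^2$ over the blocking cells.

The equations indexed by $s_{kj}$, $r_{kj}$ and $y_k$ prescribe $r_{k,j-1}-r_{kj}$, $s_{k,j+1}-s_{kj}$ and $e_k$, respectively. Summing over $j$ gives

$$|d_k|\le\ell\|\pi_k\|,\quad |r_{kj}-r_{k0}|\le\sqrt\ell\,\|\pi_k\|,\quad|s_{kj}-s_{k\ell}|\le\sqrt\ell\,\|\pi_k\|,\quad|e_k|\le\|\pi_k\|.\tag{12}$$

The equation indexed by $e_k$ gives $|y_k-t_k|\le C\ell\|\pi_k\|$. Those indexed by $t_k$, $w_k$ and $z_k$ are

$$z_k-e_k-(S_ku_k)_1+V_{td}d_k=0,\tag{13}$$

$$-s_{k\ell}/\sqrt\ell-B_k+\alpha_kw_k=\pi_{w_k},\tag{14}$$

$$s_{k1}/\sqrt\ell+B_k+t_k-(S_{k-1}u_{k-1})_2+V_{z'd}d_{k-1}=\pi_{z_k},\tag{15}$$

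where

$$B_k=\varphi_{de}e_k+(\varphi_{dd}+V_{dd})d_k+V_{dt}t_k+V_{dz'}z_{k+1}.$$

Derivatives are evaluated in the corresponding cells, and terms from nonexistent cells are omitted. The equation indexed by $t_{N+1}$ prescribes $z_{N+1}$.

In the box we have $S_k=0$ and $V_{td}=-1$, so (13) reads $w_k=e_k$. Hence $|\alpha_kw_k|\le C\|\pi_k\|$ in every cell. Since $\|B\|\le C(Y+\ell)$, equations (12) and (14) give

$$\|s\|\le C\ell(Y+\ell).\tag{16}$$

Let $v$ collect all $t_k$ and $z_k$, and let $E$ be the orthogonal matrix that exchanges $t_k$ with $z_k$. Let $\mathcal S$ act as $S_k$ on each $u_k$, and as zero on $z_1$ and $t_{N+1}$. Equation (13) and the sum of (14) and (15) say that

$$Ev=\mathcal Sv+\xi,\qquad \xi=\xi'+\xi'',\qquad\|\xi'\|\le C,\quad\|\xi''\|\le C\ell,$$

where $\xi''$ is supported on the blocking pairs $u_k$.

Put $\Delta=\|v\|^2-\|\mathcal Sv\|^2$. Diagonalizing the blocks and using (8), we obtain

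$$\|v\|^2\le2a\ell^2\Delta,\qquad\|v-\mathcal Sv\|^2\le2\ell^2\Delta,\qquad Y^2\le\tfrac43\Delta.\tag{17}$$

Since $E$ is orthogonal,

$$\Delta=2\xi^T\mathcal Sv+\|\xi\|^2\le C\big(\|v\|+\ell Y+\ell^2\big).\tag{18}$$

By (17) and (18), $\sqrt\Delta\le C\ell\sqrt a$ and $\|v\|\le Ca\ell^2$. With (12) and (16), this proves the first part of (11).

For the second part, expand $\pi^Tx$ as the quadratic form of the enlarged system. It consists of $v^T(E-\mathcal S)v=v^T\xi$, the terms $2s_{kj}(r_{k,j-1}-r_{kj})$, $2e_k(y_k-t_k)$ and $\alpha_kw_k^2$, and the terms of $\varphi$ and $V$ that contain $e_k$ or $d_k$. By (12) and (16), everything except $v^T\xi$ has total modulus at most $C\ell(Y+\ell)$. The identity in (18), together with (17), gives

$$v^T\xi=\tfrac12\Delta-\tfrac12\|\xi\|^2+(v-\mathcal Sv)^T(\xi'+\xi'')\ge\tfrac12\Delta-C\ell\sqrt\Delta-C\ell^2 .$$

Thus $\pi^Tx\ge\frac12\Delta-C\ell\sqrt\Delta-C\ell^2\ge-C\ell^2$. $\square$

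The next lemma uses the ratio $b$ to lengthen a chain. Fix a sign $\varsigma=\pm1$ and an integer $h\ge2$. To *subdivide* a term $-uv$ that joins two consecutive variables, insert new variables $o_1,\dots,o_{h-1}$ between them and replace the term by

$$\frac\varsigma2\Big[h^2\sum_{i=1}^h(o_i-o_{i-1})^2-u^2-v^2\Big],\qquad o_0=\frac u{\sqrt h},\quad o_h=\frac{\varsigma v}{\sqrt h}.$$

Its stationary value in the new variables is $-uv$, attained by linear interpolation.

**Lemma 3.2.** *Let a Hessian $H$ satisfy $-\alpha I\preceq H^{-1}\preceq\beta I$, with $\alpha,\beta\ge0$. After subdividing terms on disjoint pairs of variables, the new Hessian $H'$ satisfies*

$$-(\|H\|+2)I\preceq\varsigma H'\preceq(4h^2+\|H\|+2)I,\qquad-(2\alpha+1)I\preceq H'^{-1}\preceq(2\beta+1)I.$$

*Its block $H_o$ in the new variables satisfies $\varsigma H_o\succeq8I$.*

**Proof.** The sums of squared differences have a positive semidefinite Hessian of norm at most $4h^2$. The remaining changes have norm at most $2$. The smallest eigenvalue of $\varsigma H_o$ is $4h^2\sin^2(\pi/(2h))\ge8$. Let $T$ extend a vector by linear interpolation, so that $\|T\|^2\le2$. The Schur complement of $H_o$ is $H$, and hence $H'^{-1}=TH^{-1}T^T+\operatorname{diag}(0,H_o^{-1})$. $\square$

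### 3.3. Arbitrary methods

A *query* is a pair $(x,v)$, and its answer is $f(x)$, $F(x)$ and $J(x)v$. We hide the chain among many copies of its quadratic part. This adapts the random rotation arguments of [2, 4, 15] and the use of large multiplicities in [18].

**Lemma 3.3.** *Let $P(x,\tau)$ be smooth on $\mathbb R^n\times(0,\infty)$ and positively homogeneous of degree two, with bounded Hessian. Let $q\ge0$ be an integer. Suppose that:*

*(i) for some $\vartheta$ with $0<|\vartheta|\le M_2$, all eigenvalues of $\vartheta\nabla_x^2P$ lie in a fixed compact subset of the interior of $\Sigma$;*

*(ii) there are a symmetric tridiagonal matrix $A$ and $\eta>0$ such that, for each $j\ge0$, on the set where $|x_i|<\eta\tau$ for all $i>j$, the function $W=P-\frac12x^TAx$ depends only on $x_1,\dots,x_{j+2}$ and $\tau$, and vanishes if $j=0$;*

*(iii) for some point $\bar x$ and index $i>2q$, we have $\limsup_{\tau\to0}\|\nabla_xP(\bar x,\tau)-\mathbf e_1\|<|\bar x_i|/(4\kappa)$.*

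*Then there is a dimension in which, for every randomized method making $q$ queries, some $F$ satisfying Assumption 2.1 forces the output $\hat x$ to satisfy*

$$\|F(\hat x)\|\ge\frac{|\bar x_i|}{4\kappa}\|F(0)\|>0$$

*with probability at least $3/4$.*

**Proof.** We work on $n\times D$ matrices $X$ with the Frobenius norm, and write $X^1$ for the first column. Define

$$\tilde f(X)=\tfrac12\operatorname{tr}(X^TAX)+W(X^1,\tau(X))-X_{11},\qquad\tau(X)=\delta\sqrt{1+\|X\|^2},$$

and $\tilde F=\nabla\tilde f$. By (ii), $\|\tilde F(0)\|=1$ and $A=\nabla_x^2P(0,\tau)$.

We have $\|\nabla\tau\|\le\delta$ and $\|\nabla^2\tau\|\le\delta/\sqrt{1+\|X\|^2}$. Homogeneity gives $|\partial_\tau P|=O(\|x\|+\tau)$. Therefore $\tilde F'$ differs from $\operatorname{diag}(\nabla_x^2P,A,\dots,A)$ by $O(\delta)$, uniformly in $X$ and $D$. Fix $\delta$, independently of $D$, so small that $\vartheta\tilde F$ satisfies Assumption 2.1 and

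$$\|\tilde F(\bar X)\|\le|\bar x_i|/(4\kappa),\qquad \bar X=(\bar x,0,\dots,0).$$

Let $U$ be a uniformly random orthogonal map of $\mathbb R^{nD}$, and put $F(x)=\vartheta U^T\tilde F(Ux)$. We reveal $U$ only on the span of the query and answer vectors seen so far. Conditionally on this information and on the method's random seed, the rest of $U$ is a uniformly random isometry between the orthogonal complements. The image of a new query direction can thus be generated by projecting a fresh standard Gaussian matrix onto the current complement and normalizing.

Consequently, there are independent Gaussian matrices $Z_1,\dots,Z_{2q+1}$ with the following property. The image under $U$ of every query vector, and of the output, is a linear combination of these matrices and the images of earlier answer vectors.

Let $\mathcal H\subset\mathbb R^D$ be spanned by the rows of all the $Z_l$. Let $\varrho$ be the norm of the projection of the first coordinate vector onto $\mathcal H$. By rotational invariance, $\mathbb E\varrho^2\le n(2q+1)/D$. For large $D$, the event $\varrho<\min\{\eta\delta,1/2\}$ has probability at least $3/4$. Assume that it occurs.

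Let $\mathcal X_j$ be the space of matrices whose rows of index greater than $j$ lie in $\mathcal H$. If $X\in\mathcal X_j$ and $l>j$, then $|X_{l1}|\le\varrho\|X\|<\eta\tau(X)$. Near $X$, the term $W(X^1,\tau(X))$ therefore depends only on $\|X\|$ and the first $j+2$ entries of $X^1$. Also $A\mathcal X_j\subset\mathcal X_{j+1}$. Hence

$$X,X'\in\mathcal X_j\quad\Longrightarrow\quad\tilde F(X),\ \tilde F'(X)X'\in\mathcal X_{j+2}.$$

All $Z_l$ lie in $\mathcal X_0$. By induction, $\hat X=U\hat x$ lies in $\mathcal X_{2q}$. Comparing the $i$th rows gives $\|\hat X-\bar X\|\ge|\bar x_i|/2$. By Lemma 1.1(a),

$$\|\tilde F(\hat X)\|\ge\frac{m_1}{|\vartheta|}\|\hat X-\bar X\|-\|\tilde F(\bar X)\|\ge\frac{|\bar x_i|}{4\kappa}.$$

Averaging over $U$ yields one fixed $U$ for which this holds with probability at least $3/4$ over the seed. $\square$

**Theorem 3.4.** *Let $\nu\ge2$ and $q\ge0$. There is a dimension in which every randomized method that starts at $x_0=0$ and makes $q$ queries has, for some $F$ satisfying Assumption 2.1,*

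$$\|F(\hat x)\|\ge\frac c\kappa\exp\Big(-\frac{Cq}{K\sqrt\nu}\Big)\|F(x_0)\|>0$$

*with probability at least $3/4$.*

**Proof.** (i) Suppose first that $\nu$ exceeds a sufficiently large absolute constant $\nu_0$. Put $h=\lceil\sqrt b\,\rceil+1$. Take $\varsigma=1$ if $M_+=M_2$, and $\varsigma=-1$ otherwise. Let $P$ be obtained from $P_0$ by subdividing all terms $-s_{kj}r_{kj}$ with $j<\ell$.

By Lemmas 3.1 and 3.2, the eigenvalues of $\nabla_x^2P$ avoid $(-c/\ell^2,c/(a\ell^2))$. Those of sign $\varsigma$ have modulus at most $Cb$, and the others have modulus at most $C$. Condition (i) of Lemma 3.3 therefore holds with $\vartheta=c_1M_1$ and $\ell=\lfloor c_2\sqrt\nu\rfloor\ge2$, for suitable absolute constants $c_1,c_2$.

For condition (ii), take $W=\sum_k[\hat Q(z_k,w_k,y_k,z_{k+1})-w_ky_k]$. Then $P-W$ is a tridiagonal quadratic form. If $w_k$ has index at most $j$, the $k$th term of $W$ involves only indices up to $j+2$. Otherwise, by (10), it equals $-\Theta\Psi(z_k)$ on the set in question. It vanishes there if $z_k$ also has index greater than $j$.

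For condition (iii), put $\alpha=(\rho_+-\rho_-)/2>0$ and $\beta=(\rho_++\rho_-)/2$. By the intermediate value theorem, there is $\zeta\in(0,1)$ with $\zeta=(\alpha+\beta\zeta)(\beta+\alpha\zeta)$. Let $\gamma=\beta+\alpha\zeta<1$. Then $(\gamma-\beta)(\gamma^{-1}-\beta)=\alpha^2$, so

$$\beta(\gamma+\gamma^{-1}-2)=(1-\rho_+)(1-\rho_-)=\frac1{2a\ell^4}.$$

Since $\beta\ge1/2$ and $\gamma+\gamma^{-1}-2\ge\ln^2\gamma$, we get

$$|\ln\gamma|\le\frac1{\ell^2\sqrt a}.\tag{19}$$

Define $\bar x$ by

$$y_k=\gamma^{k-1},\quad z_k=\zeta\gamma^{k-2},\quad w_k=z_k,\quad r_{kj}=z_k/\sqrt\ell,\quad s_{kj}=0,\quad t_{N+1}=\gamma^N,$$

with linear interpolation on the subdivisions. Here $d_k=0$, so $\varphi$ vanishes nearby and (9) gives $t_k=y_k>|z_{k+1}|$. For small $\tau$, both $V$ and $\hat Q-Q$ vanish nearby as well. Also

$$\nabla\Gamma=(\alpha t+\beta z',\ \beta t+\alpha z')+O(\tau).$$

Up to $O(\tau)$, the derivative of $P$ in $y_k$ is thus $z_k-\alpha y_k-\beta z_{k+1}=0$. For $k\ge2$, its derivative in $z_k$ is $\gamma^{k-1}-\beta y_{k-1}-\alpha z_k=0$. Its derivative in $z_1$ is $1$, that in $t_{N+1}$ is $\zeta\gamma^{N-1}$, and all others vanish.

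Each cell contains at least $\ell h/2$ variables. So $y_k$ has an index $i>2q$ when $k=\lfloor4q/(\ell h)\rfloor+1$. Condition (iii) holds for this index once $N$ is large. By (19),

$$\bar x_i\ge\exp\Big(-\frac{4q}{\ell^3h\sqrt a}\Big).$$

Since $\ell^3h\sqrt a\ge cK\sqrt\nu$, Lemma 3.3 proves the assertion.

(ii) If $2\le\nu\le\nu_0$, then $K\sqrt\nu\le C\sqrt{ab}$, and quadratic functions $P$ with $W=0$ suffice. For $a'>0$, let $H_0=\operatorname{tridiag}(-1,2+1/a',-1)$. Its eigenvalues lie in $[1/a',4+1/a']$. Let $\gamma\in(0,1)$ solve $\gamma+\gamma^{-1}=2+1/a'$, so that $|\ln\gamma|\le1/\sqrt{a'}$. The vector $\bar x_i=\gamma^i$ satisfies $\|H_0\bar x-\mathbf e_1\|\to0$ as the size of $H_0$ grows.

One interval of $\Sigma$ has a ratio $\kappa'\ge2\max\{a,b\}$ between its endpoints, and $\kappa'\ge2ab$ if $M_+=M_2$. With $a'=\kappa'/16$, a multiple of $H_0$ has its spectrum in the interior of this interval. Lemma 3.3 then proves the assertion if $M_+=M_2$, or $a<30$, or $b<4$.

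In the remaining case, take $a'=a/30$. Subdivide the terms on the pairs $(1,2),(3,4),\dots$ with $\varsigma=-1$ and $h=\lfloor\sqrt b\rfloor$. The Schur complement $H_0$ is positive definite, so the number of negative eigenvalues equals the number of new variables. By Lemma 3.2 and interlacing, the spectrum lies in

$$[-4h^2-7,\,-8]\cup[1/(2a'+1),\,7].$$

Condition (i) holds with $\vartheta=m_2/7$. The original variable of even index $l$ now has index at least $lh/2$. Thus Lemma 3.3 applies with $\bar x_i\ge c\exp(-Cq/\sqrt{ab})$, which completes the proof. $\square$

Theorem 3.4 gives $\mathcal N(\epsilon)\ge cK\sqrt\nu\,\ln(c/(\kappa\epsilon))$. Together with Theorem 2.3, this proves (3) for $\epsilon\le c\kappa^{-2}$.

## 4. Conclusions

For symmetric equations with Jacobian spectrum in $\Sigma$ and $\nu\ge2$, the worst-case cost relative to the linear benchmark $K$ is controlled by the overlap $\nu$. When $\nu$ is bounded, Algorithm 2.1 attains the complexity of MINRES at high accuracy and is optimal up to a constant factor. It uses only values of $F$ and $O(n)$ storage. When $\nu$ is unbounded, no method attains that complexity in all dimensions.

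The bounds in (3) do not determine the exact power of $\nu$. For intervals that are mirror images of each other, the upper bound does not improve on (2). The algorithm needs the four endpoints of $\Sigma$, and Assumption 2.1 is imposed on all of $\mathbb R^n$, whereas [10, 19] work near a level set. We have not optimized the constants or carried out numerical experiments.

## REFERENCES

[1] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points II: first-order methods, *Math. Program.*, 185 (2021), 315–355.

[2] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, Query lower bounds for log-concave sampling, arXiv:2304.02599.

[3] C. de Boor and J. R. Rice, Extremal polynomials with application to Richardson iteration for indefinite linear systems, *SIAM J. Sci. Stat. Comput.*, 3 (1982), 47–57.

[4] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

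[5] B. Fischer, *Polynomial Based Iteration Methods for Symmetric Linear Systems*, Wiley-Teubner, 1996.

[6] A. Greenbaum, *Iterative Methods for Solving Linear Systems*, SIAM, 1997. (See also [3, 5] for polynomials on two intervals.)

[7] B. Grimmer, H. Lu, P. Worah and V. Mirrokni, The landscape of the proximal point method for nonconvex-nonconcave minimax optimization, *Math. Program.*, 201 (2023), 373–407.

[8] O. Güler, New proximal point algorithms for convex minimization, *SIAM J. Optim.*, 2 (1992), 649–664.

[9] D. Kim and J. A. Fessler, Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions, *J. Optim. Theory Appl.*, 188 (2021), 192–219.

[10] D. Li and M. Fukushima, A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations, *SIAM J. Numer. Anal.*, 37 (1999), 152–172.

[11] H. Lin, J. Mairal and Z. Harchaoui, A universal catalyst for first-order optimization, *Advances in Neural Information Processing Systems*, 28 (2015).

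[12] R. D. C. Monteiro and B. F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, *SIAM J. Optim.*, 23 (2013), 1092–1125.

[13] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.*, 27 (1983), 372–376.

[14] Y. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky, Primal-dual accelerated gradient methods with small-dimensional relaxation oracle, *Optim. Methods Softw.*, 36 (2021), 773–810.

[15] O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874.

[16] H. Su, L. Zhang and J. Zhao, First-order optimization under uniform nondegeneracy: geometry, computation, and information, arXiv:2609.06946.

[17] H. Su, L. Zhang and J. Zhao, Descent-ascent structure of uniform nondegeneracy, arXiv:2610.06115.

[18] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin, Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization, arXiv:2610.00245.

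[19] W. Zhou, A globally convergent BFGS method for symmetric nonlinear equations, *J. Ind. Manag. Optim.*, 18 (2022), 1295–1303.
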